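# The Limit of Iterated Cutting Planes for First-Level RLT Relaxations of 0-1 Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djeumou Fomeni, Kaparis and Letchford obtain cutting planes for RLT relaxations by multiplying a constraint by bound factors and replacing each high-degree monomial with a low-degree estimator. We ask what happens when this procedure is applied repeatedly to its own output, for pure 0-1 programs in the space of the first-level relaxation. Unlike lift-and-project, it need not reach the integer hull. Suppose that one bound factor is used per round. For unconstrained problems, every point that survives $t\ge1$ rounds survives all rounds once noise of rate $4/(t+7)$ is added, whatever the number of variables, and this rate is optimal up to a constant factor. The limiting bound is $\mathcal{NP}$-hard to compute, and its worst-case integrality gap for max-cut is 2. For the quadratic knapsack problem with $n$ items, the worst-case gap after $t\ge1$ rounds is $\max\{\sqrt{n/t},\,n^{1/3}\}$, up to polylogarithmic factors. The results on both gaps persist for any fixed number of bound factors per round.

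**Keywords:** cutting planes, closures, reformulation-linearization technique, integrality gaps, quadratic knapsack problem.

## 1 Introduction

The *Reformulation-Linearization Technique* (RLT) of Sherali and Adams [16] strengthens a relaxation by adding variables. Djeumou Fomeni, Kaparis and Letchford [10] showed how to recover some of this strength without the variables. They take an inequality from a higher level of the hierarchy and weaken it, one monomial at a time, until it fits into the space of a lower level. The resulting cuts, notably the $(s,t)$ inequalities, perform well on the *quadratic knapsack problem* (QKP).

A cut obtained in this way is itself a polynomial inequality, so it can be multiplied and weakened again. The degree never grows, and the process can go on for ever. Where does it end, and how quickly does it get there? For the classical cutting-plane procedures on 0-1 programs, the process ends at the integer hull. As far as we know, the question has not been asked for this one.

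We study it for pure 0-1 programs, with quadratic cuts. In each step, one valid inequality is multiplied by at most $r$ bound factors; products of two general inequalities are not allowed. The case $r=1$ already yields all of the cuts tested in [10]. We obtain three results.

First, for $r=1$, the process stops after at most $n$ rounds. Its limit is exact for linear objectives, and it is $\mathcal{NP}$-hard to optimise over it (Theorem 1).

Second, for unconstrained problems, almost all of the progress is made in a number of rounds that does not depend on $n$. For $r=1$, the relaxation after $t$ rounds lies inside the limit once noise of rate $O(1/t)$ is added, and this order is best possible (Theorem 2). For general $r$, and any fixed noise rate, the same is true of an RLT relaxation of level $O(r)$ (Theorem 3). In particular, no number of rounds brings the worst-case max-cut gap below 2.

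Third, for the QKP and fixed $r$, the worst-case gap after $t\ge 1$ rounds is $\max\{\sqrt{n/t},n^{1/3}\}$, up to polylogarithmic factors (Theorem 4). For about $n^{1/3}$ rounds, the cuts keep pace in the worst case with the full RLT hierarchy. After that, the exponent never improves.

Section 2 reviews earlier work. The closures are defined and characterised in Section 3. Unconstrained problems are treated in Section 4, and the QKP in Section 5. Section 6 lists some open questions.

## 2 Literature Review

We recall the RLT and the weakening procedure in Subsection 2.1, iterated closures in Subsection 2.2, and known integrality gaps in Subsection 2.3.

### 2.1 The RLT and the weakening procedure

Let $N=\{1,\ldots,n\}$ with $n\ge3$. The feasible set $X\ne\emptyset$ consists of the points of $\{0,1\}^n$ that satisfy finitely many affine constraints $f(x)\ge0$. All polynomials are made multilinear using $x_i^2=x_i$.

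A *literal* is one of the bound factors $x_i$ and $\bar x_i=1-x_i$. A *term* is a product of literals of distinct variables. A linear functional on the polynomials of degree at most $j$ is *$j$-local* if it is non-negative on all terms of degree at most $j$. It is then non-negative on every polynomial in at most $j$ variables that is non-negative on the cube.

A solution of the level-$k$ RLT relaxation [16] is a $(k+1)$-local functional $\Lambda$ with $\Lambda(1)=1$, such that $\Lambda(Jf)\ge0$ for every constraint $f$ and every term $J$ of degree at most $k$. We write $R_k$ for the set of restrictions of these solutions to quadratics. A functional $L$ on quadratics with $L(1)=1$ is identified with the point $(x,y)$ given by $x_i=L(x_i)$ and $y_{ij}=L(x_ix_j)$. We also set $y_{ii}=x_i$.

A (quadratic) *over-estimator* of a monomial is a polynomial of degree at most 2, in the same variables, that is at least as large on the cube. *Under-estimators* are defined likewise. The procedure of [10] *weakens* an inequality "polynomial $\ge0$" by replacing each monomial of degree above 2 with an over-estimator if its coefficient is positive, and with an under-estimator otherwise. For a cubic monomial, the eight terms in its variables yield four estimators of each kind, and these are best possible [10].

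### 2.2 Iterated closures

Repeated Chvátal–Gomory rounding reaches the integer hull of a polytope [9]. For 0-1 programs, the lift-and-project operators do so within $n$ rounds [2, 14]; see [1] for a comparison of many variants. Laurent [13] iterated the Lovász–Schrijver operator in the edge space of max-cut, where it reaches the cut polytope. In these operators, the new products are eliminated *after* inequalities with different multipliers have been combined. In [10], they are eliminated beforehand. Our results show how much this difference costs.

Our Lemmas 1 and 2 are the counterparts, for the weakening procedure, of the protection-matrix arguments used to prove lower bounds on Lovász–Schrijver rank [6, 14].

### 2.3 Integrality gaps

By the *integrality gap* we mean the ratio of the upper bound to the optimum. We use one published gap result.

**Fact** (Charikar, Makarychev and Makarychev [8]; see [7, Remark 2.5] for the formulation in vertex variables). *For every $\varepsilon>0$ there are $\gamma>0$ and arbitrarily large graphs on which the max-cut gap of $R_k$ is at least $2-\varepsilon$ for all $k\le n^\gamma$.*

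The QKP contains the densest subgraph problem with a cardinality bound. For that problem, Feige, Kortsarz and Peleg [11] gave an $O(n^{1/3})$-approximation, and Feige and Seltser [12] proved an $\Omega(n^{1/3})$ gap for a semidefinite relaxation. Bhaskara *et al.* [3, 4] showed that the exponent is essentially $1/4$ at low Sherali–Adams levels of a different formulation, which guesses the minimum degree of the optimal subgraph. Taylor [17] gave an approximation algorithm for the general QKP. Our concern is with the standard formulation and its cuts, rather than with approximation algorithms. The rounding argument in Subsection 5.1 adapts the procedures of [11], and the lower bounds use random graphs and damped moments, as in [4].

## 3 The Closures

In this section, we define the closures, describe them without reference to estimators, and identify their limit.

### 3.1 Definitions

Let $P\subseteq R_1$ be compact and convex, and let $r\ge1$. A *cut of order $r$* for $P$ is obtained by taking a quadratic $g$ with $L(g)\ge0$ for all $L\in P$, multiplying it by a term $J$ of degree at most $r$, and weakening the product with any estimators. Thus the cut reads $L(h)\ge0$, where $h$ is quadratic and
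$$h=Jg+\sum_S e_S. \tag{1}$$
Here $S$ ranges over the monomials of $Jg$ of degree above 2, and $e_S$ is a polynomial in the variables of $S$ that is non-negative on the cube.

Let $W_r(P)$ be the set of points of $P$ that satisfy all cuts of order $r$, and put
$$P^r_0=R_1,\qquad P^r_t=W_r(P^r_{t-1}),\qquad P^r_\infty=\bigcap_t P^r_t .$$
We omit the superscript when $r=1$. Clearly $P^r_t\subseteq P_t$, and all of these sets contain the integer hull. The set $P^r_1$ satisfies all cuts of [10] with $d=2$ and $d'\le r+2$ that use at most one constraint as a factor. In particular, $P_1$ satisfies the triangle inequalities and the three families of $(s,t)$ inequalities.

### 3.2 Successors

Let $L$ be 2-local and let $\ell$ be a literal of $x_s$. An *$\ell$-successor* of $L$ is a 2-local functional $L'$ such that

- $L'(f)=L(\ell f)$ for every affine $f$, and
- $L-L'$ is 2-local.

Note that a 2-local functional that vanishes on a literal takes the same value on a quadratic $f$ as on the polynomial obtained from $f$ by setting that literal to zero. Since $L'(\bar\ell)=0$, the second condition therefore needs to be checked only on terms that avoid $x_s$.

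**Lemma 1** *A point $L\in P$ lies in $W_1(P)$ if and only if, for every literal $\ell$, it has an $\ell$-successor in $\operatorname{cone}(P)$.*

**Proof.** Fix a literal $\ell$ of $x_s$. Extend $L$ to a functional $\Lambda$ by giving values $\zeta_{ij}$ to the cubic monomials $x_sx_ix_j$. Then $\Lambda$ is non-negative on the eight terms in $x_s,x_i,x_j$ exactly when $\zeta_{ij}$ lies in the interval $I_{ij}$ between the largest of the four under-estimators and the smallest of the four over-estimators, evaluated at $L$. The functionals $f\mapsto\Lambda(\ell f)$ obtained with all $\zeta_{ij}\in I_{ij}$ are exactly the $\ell$-successors of $L$.

If one of them lies in $\operatorname{cone}(P)$, then (1) gives $L(h)=\Lambda(h)\ge\Lambda(\ell g)\ge0$ for every cut with multiplier $\ell$.

Conversely, let $L\in W_1(P)$. Weakening the cubic terms shows that each under-estimator is at most each over-estimator at $L$, so the intervals are non-empty. If no successor lies in $\operatorname{cone}(P)$, then strict separation gives a quadratic $g$, non-negative on $P$, such that $\Lambda(\ell g)<0$ for every choice of the $\zeta_{ij}\in I_{ij}$. The maximum of $\Lambda(\ell g)$ is attained by putting each $\zeta_{ij}$ at an end of its interval. It therefore equals $L(h)$ for some cut $h$, a contradiction. □

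It follows that $P_t$ is a polytope, and that for fixed $t$ it is the projection of a linear program of polynomial size.

**Remark:** The strengthened $(s,t)$ inequalities of [10] also hold on $P_1$. Fix a constraint and two variables. The products of the constraint with the four terms in these variables involve the $\zeta$ values only through one linear combination. Two products bound it from above and two from below. Each bound can be met on its own, by the unstrengthened inequalities. Each upper bound is compatible with each lower bound, because their sum is a first-level RLT inequality. So all four can be met at once, and the point lies in the convex hull of the four-term disjunction from which the strengthened inequalities are derived.

The next lemma gives two ways to show that a point survives.

**Lemma 2** *Let $r\ge1$.*

*(a) $R_{rt+1}\subseteq P^r_t$ for all $t\ge0$.*

*(b) Let $\mathcal F\subseteq\operatorname{cone}(R_1)$. Suppose that, for every $L\in\mathcal F$ and every literal $\ell$, there is an $\ell$-successor $L'\in\mathcal F$ such that $L-L'$, restricted to the variables other than that of $\ell$, has an $(r+1)$-local extension. Then $\mathcal F\subseteq\operatorname{cone}(P^r_\infty)$.*

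For $r=1$, the extension condition in (b) holds automatically.

**Proof.** (a) We use induction on $t$. Let $\Lambda$ be a solution of level $rt+1$, with $t\ge1$, and consider a cut (1) for $P^r_{t-1}$. The functional $f\mapsto\Lambda(Jf)$ is a non-negative multiple of a solution of level $r(t-1)+1$, so $\Lambda(Jg)\ge0$. As $\Lambda$ is $(r+2)$-local, we also have $\Lambda(e_S)\ge0$.

(b) Suppose that $\mathcal F\subseteq\operatorname{cone}(P^r_{t-1})$. Take $L\in\mathcal F$ and a cut (1) for $P^r_{t-1}$, with $J=\ell_1\cdots\ell_j$. Put $L_0=L$, and let $L_i\in\mathcal F$ be the given $\ell_i$-successor of $L_{i-1}$. Let $D_i$ be the given extension of $L_{i-1}-L_i$. Since $(L_{i-1}-L_i)(\ell_i)=0$ and $L_j(\bar\ell_i)\le L_i(\bar\ell_i)=0$, every quadratic $f$ satisfies
$$L(f)=L_j\big(f|_{J=1}\big)+\sum_{i=1}^j D_i\big(f|_{\ell_i=0}\big). \tag{2}$$
The right-hand side is linear in $f$, and is also defined for $f=Jg$ and $f=e_S$. For $f=Jg$ it equals $L_j(g)\ge0$. For $f=e_S$ it is non-negative, because $S$ has at most two variables outside $J$, so that $e_S|_{J=1}$ involves at most 2 variables and $e_S|_{\ell_i=0}$ at most $r+1$. Hence $L(h)\ge0$, and the result follows by induction. □

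We will need the clique inequalities and some of the cut inequalities of Padberg [15].

**Lemma 3** *Let $t\ge1$, $A\subseteq N$ and $v\notin A$. The following hold on $P_t$:*
$$1-\sum_{i\in A}x_i+\sum_{\{i,j\}\subseteq A}y_{ij}\ge0\qquad(|A|\le t+2), \tag{3}$$
$$x_v-\sum_{i\in A}y_{iv}+\sum_{\{i,j\}\subseteq A}y_{ij}\ge0\qquad(|A|\le t+1). \tag{4}$$

**Proof.** Let $g_A$ be the quadratic in (3). It is a term when $|A|\le2$. Multiplying it by $\bar x_v$ and replacing each $x_vx_ix_j$ with the under-estimator 0 gives $g_{A\cup\{v\}}$. Multiplying it by $x_v$ and replacing each $x_vx_ix_j$ with the over-estimator $x_ix_j$ gives (4). □

### 3.3 The limit

**Theorem 1** *We have $P_n=P_\infty$, and the projection of this polytope onto the $x$ variables is $\operatorname{conv}(X)$. Linear optimisation over $P_\infty$ is $\mathcal{NP}$-hard, even when $X=\{0,1\}^n$.*

**Proof.** Say that $L$ *fixes* $x_i$ if $L(x_i)=0$ or $L(\bar x_i)=0$. Let $\mathcal F$ consist of the functionals that, for some $t$, lie in $\operatorname{cone}(P_t)$ and leave at most $t$ variables unfixed. For a literal of a fixed variable, either $L$ or 0 is a successor of $L$. For any other literal, Lemma 1 gives a successor in $\operatorname{cone}(P_{t-1})$ that fixes an additional variable. So Lemma 2(b) applies, and $P_n=P_\infty$.

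Now let $L\in P_n$. Taking successors for both literals of $x_1$, then of $x_2$, and so on, we obtain a binary tree. On affine functions, each node agrees with the sum of its two children. The leaf indexed by $\sigma\in\{0,1\}^n$ is $\mu(\sigma)$ times evaluation at $\sigma$, where $\mu(\sigma)\ge0$, and $\sigma\in X$ if $\mu(\sigma)>0$. Thus $\mu$ is a probability distribution on $X$ with mean $x$. Moreover, $\mu(\sigma)\le y_{ij}$ whenever $\sigma_i=\sigma_j=1$.

Finally, let $X=\{0,1\}^n$, and let $G=(N,E)$ have stability number $\alpha(G)$. A vertex set has cardinality at most $\alpha(G)$ plus the number of edges that it spans. Averaging over $\mu$ gives
$$\sum_{i\in N}x_i-2^n\sum_{\{i,j\}\in E}y_{ij}\le\alpha(G)$$
on $P_\infty$. Equality holds at a maximum stable set. □

## 4 Unconstrained Problems

Throughout this section, $X=\{0,1\}^n$, so that $\operatorname{cone}(R_1)$ is the set of all 2-local functionals. The idea is that a noisy point leaves a little slack whenever a successor is taken. We spend the slack on further noise, until the variables become independent.

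### 4.1 Noise

A *channel* is a pair $(a,b)$ with $0\le a\le b\le1$. It outputs 1 with probability $a$ on input 0, and with probability $b$ on input 1. Its *entries* are $a$, $b$, $1-a$ and $1-b$. It is *constant* if $a=b$, and *$\eta$-safe* if it is constant or $\eta\le a\le b\le1-\eta$.

Given a vector $C$ of $n$ channels, let $f^C$ be obtained from $f$ by substituting $a_i+(b_i-a_i)x_i$ for each $x_i$. For a functional $B$, put $(CB)(f)=B(f^C)$. If $J$ is a term, then $J^C$ is a combination of the terms in the same variables, with products of entries as coefficients. So $C$ preserves $j$-locality. For $0\le\eta\le1/2$, the *noise operator* $T_\eta$ is the vector in which every channel is $(\eta,1-\eta)$. It flips each variable independently with probability $\eta$.

Let $B$ be 2-local with $B(1)>0$. To *shrink* the $i$th channel $(a,b)$ with respect to $B$, put $\pi=B(x_i)/B(1)$ and $v=(1-\pi)a+\pi b$, choose $\delta\in[0,1]$, and replace the channel with
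$$(a_\delta,b_\delta)=(1-\delta)(a,b)+\delta(v,v).$$
This preserves $\eta$-safety, and it does not change the values of $CB$ on affine functions.

Now let $L=CB$, where all channels of $C$ are $\eta$-safe, and let $\ell$ be a literal of $x_s$. We have $\ell^C=\theta+(b_s-a_s)\ell$ for some $\theta\ge0$. Let $C^\ell$ be obtained from $C$ by replacing the $s$th channel with the constant channel that makes $\ell$ true. The following observations are immediate from the definitions.

1. If the $s$th channel is constant, then $\theta\,C^\ell B$ is an $\ell$-successor of $L$. On polynomials that avoid $x_s$, the difference between the two is $(1-\theta)CB$.

2. Otherwise, $\eta\le\theta\le\theta+b_s-a_s\le1-\eta$. Suppose that $B'$ is 2-local, that $B'(f)=B(\ell^Cf)$ for all affine $f$, and that $C'$ is obtained from $C^\ell$ by shrinking channels with respect to $B'$. Then $(C'B')(f)=L(\ell f)$ for all affine $f$.

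### 4.2 The rate of convergence

**Theorem 2** *Let $X=\{0,1\}^n$ and $t\ge1$.*

*(a) If $4/(t+7)\le\eta\le1/2$, then $T_\eta P_t\subseteq P_\infty$.*

*(b) If $0\le\eta\le1/(5t+10)$ and $n\ge2t+4$, then $T_\eta P_t\not\subseteq P_\infty$.*

**Proof.** (a) Put $\eta_t=4/(t+7)$ for $t\ge0$. Let $\mathcal F$ consist of all $CB$ such that, for some $t\ge0$, $B$ lies in $\operatorname{cone}(P_t)$ and all channels of $C$ are $\eta_t$-safe. We check the hypothesis of Lemma 2(b).

Let $L=CB\in\mathcal F$ with $B\ne0$, and let $\ell$ be a literal of $x_s$. By the first observation, we may assume that the $s$th channel is not constant. Since $\eta_0>1/2$, this forces $t\ge1$. Write $\eta=\eta_t$, $\eta'=\eta_{t-1}$ and $\gamma=\eta'-\eta$.

By Lemma 1, $B$ has an $\ell$-successor $B_\ell\in\operatorname{cone}(P_{t-1})$. Put
$$B'=\theta B+(b_s-a_s)B_\ell\ \in\ \operatorname{cone}(P_{t-1}).$$
Then $B'(f)=B(\ell^Cf)$ for affine $f$, and $(1-\eta)B-B'$ is 2-local. Hence
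$$C^\ell B'\le(1-\eta)L\quad\text{on terms that avoid }x_s. \tag{5}$$

We now take the channels of $C^\ell$ that are not $\eta'$-safe, one at a time, and shrink each with respect to $B'$, using the least $\delta$ that makes it $\eta'$-safe. We claim that each such step multiplies the value of any term of degree 2 by at most $(t+3)/(t+2)$.

Suppose that we shrink the $i$th channel $(a,b)$, and scale so that $B'(1)=1$. By the minimality of $\delta$, either $a_\delta\le\eta'$ or $b_\delta\ge1-\eta'$. The cases are exchanged by complementing the $i$th input and output, so assume the first. Then
$$a_\delta-a\le\gamma,\qquad (b-b_\delta)\pi=(a_\delta-a)(1-\pi)\le\gamma(1-\pi).$$

Let $m$ be a literal of another variable, and let $\tilde m$ be its image under that variable's current channel. If this channel is constant, the values of $x_im$ and $\bar x_im$ do not change. Otherwise it is $\eta$-safe, so $\eta\le\tilde m\le1$ on the cube, and
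$$\varphi_0:=B'(\bar x_i\tilde m)\ge\eta(1-\pi),\qquad \varphi_1:=B'(x_i\tilde m)\le\pi.$$
The value of $x_im$ is $a\varphi_0+b\varphi_1\ge\eta\varphi_0$, and it rises by at most $\gamma\varphi_0$. The value of $\bar x_im$ is $(1-a)\varphi_0+(1-b)\varphi_1\ge(1-\eta')\varphi_0$, and it rises by at most
$$(b-b_\delta)\varphi_1\le\gamma(1-\pi)\le\gamma\varphi_0/\eta.$$
In both cases the relative increase is at most $\gamma/(\eta(1-\eta'))=1/(t+2)$. This proves the claim.

Let $C'$ be the final vector of channels, so that $L'=C'B'\in\mathcal F$. A term of degree 2 is affected by at most two steps, and
$$\left(\frac{t+3}{t+2}\right)^2(1-\eta)=\frac{(t+3)^3}{(t+2)^2(t+7)}\le1.$$
By (5), $L'\le L$ on terms that avoid $x_s$. By the second observation, $L'$ is an $\ell$-successor of $L$.

(b) Let $\xi=1/(t+2)$. The functional that is 1 on the constant 1, $\xi$ on each variable and 0 on all other monomials is $(t+2)$-local. By Lemma 2(a), it gives a point of $P_t$. After applying $T_\eta$ with $\eta\le\xi/5$, we have $x_i\ge\xi$ and $y_{ij}\le\eta^2+2\eta\xi\le0.44\,\xi^2$. For $|A|=2/\xi$, the left-hand side of (3) is then at most $1-2+0.88<0$. □

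**Corollary 1** *Let $X=\{0,1\}^n$. Let $f$ be a quadratic with average value $\bar z$ on the cube, and let $z_t$ be the maximum of $L(f)$ over $P_t$. For all $t\ge1$,*
$$\left(\frac{t-1}{t+7}\right)^2(z_t-\bar z)\ \le\ z_\infty-\bar z\ \le\ z_t-\bar z.$$

**Proof.** Write $f=\bar z+f_1+f_2$, with $f_j$ homogeneous of degree $j$ in the variables $2x_i-1$. With $\rho=1-2\eta$,
$$(T_\eta L)(f)=\bar z+\rho L(f_1)+\rho^2L(f_2). \tag{6}$$
By Lemma 1, $P_t$ is invariant under complementing all variables, so an optimal $L\in P_t$ has $L(f_1)\ge0$. Now take $\eta=4/(t+7)$. □

Thus $z_\infty-\bar z$ is $\mathcal{NP}$-hard to compute, but for each fixed $\varepsilon>0$ it is approximated within a factor $1+\varepsilon$ by a linear program of polynomial size.

### 4.3 Cuts of higher order

One might hope to do better by weakening inequalities from higher levels, with the best possible estimators. The next theorem limits the gain.

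**Theorem 3** *Let $X=\{0,1\}^n$, $r\ge1$ and $0<\eta<1/2$, and put $\tau=\lceil2(r+1)\eta^{-1}\ln(1/\eta)\rceil$. Then $T_\eta R_{\tau+r}\subseteq P^r_\infty$.*

**Proof.** Define the *spread* of an $\eta$-safe channel to be 0 if it is constant, and $\ln\frac{b(1-a)}{a(1-b)}>0$ otherwise. (This is its projective diameter in the sense of Birkhoff [5].) Put $\lambda=\eta/(r+1)$. Let $\mathcal F$ consist of the restrictions to quadratics of all $CB$ such that, for some $j\ge0$, $B$ is $(j+r+1)$-local and all channels of $C$ are $\eta$-safe with spread at most $j\lambda$. Taking $j=\tau$ shows that $T_\eta R_{\tau+r}\subseteq\mathcal F$.

We again check the hypothesis of Lemma 2(b), for $B\neq 0$ and a literal $\ell$ of $x_s$. The first observation deals with a constant $s$th channel. Otherwise $j\ge1$, and we put $B'(f)=B(\ell^Cf)$. Both $B'$ and $(1-\eta)B-B'$ are $(j+r)$-local.

Shrink every non-constant channel of $C^\ell$ with respect to $B'$, using the largest $\delta\in[0,1]$ such that $a_\delta\le e^\lambda a$ and $1-b_\delta\le e^\lambda(1-b)$. The entries $b$ and $1-a$ do not increase. So each channel either becomes constant or loses at least $\lambda$ of its spread, and the resulting $C'B'$ lies in $\mathcal F$, with index $j-1$.

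No entry has grown by more than a factor $e^\lambda$. Hence, on terms of degree at most $r+1$ that avoid $x_s$,
$$C'B'\le e^{(r+1)\lambda}\,CB'\le e^\eta(1-\eta)\,CB\le CB.$$
So $C'B'$ is an $\ell$-successor, and $CB-C'B'$ is the required extension. □

**Corollary 2** *For every $\varepsilon>0$ there are $\gamma>0$ and arbitrarily large graphs on which the max-cut gap of $P^r_\infty$ is at least $2-\varepsilon$ for all $r\le n^\gamma$.*

**Proof.** The max-cut objective has $f_1=0$ and $\bar z\ge0$, so (6) gives $(T_\eta L)(f)\ge\rho^2L(f)$. Fix a small $\eta>0$. Then $\tau+r=O(r)$, and Theorem 3 combines with the Fact in Subsection 2.3. □

The first-level relaxation already has a max-cut gap of at most 2. In the worst case, therefore, unlimited rounds of cuts gain nothing on it.

## 5 The Quadratic Knapsack Problem

The QKP asks for
$$\mathrm{OPT}=\max\Big\{\sum_iq_ix_i+\sum_{i<j}q_{ij}x_ix_j:\ w^Tx\le c,\ x\in\{0,1\}^n\Big\},$$
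where all data are non-negative and $c>0$. Let $\Gamma_r(n,t)$ be the supremum of the integrality gap of $P^r_t$ over the instances with $n$ items and $\mathrm{OPT}>0$. Here the cuts go on helping for polynomially many rounds.

**Theorem 4** *There are absolute constants $K_1,K_2>0$ such that, for all $n\ge3$, $r\ge1$ and $1\le t\le\infty$,*
$$\frac{K_1}{\ln n}\max\left\{\Big(\frac n{rt}\Big)^{1/2},\Big(\frac nr\Big)^{1/3}\right\}\ \le\ \Gamma_r(n,t)\ \le\ K_2(\ln n)^3\max\left\{\Big(\frac nt\Big)^{1/2},n^{1/3}\right\}.$$

We prove the upper bound in Subsection 5.1 and the lower bound in Subsection 5.2.

### 5.1 The upper bound

Since $P^r_t\subseteq P_t$ and $P_\infty=P_n$, we may assume that $r=1$ and that $t$ is finite. We first show that the inequalities (4) imitate the Cauchy–Schwarz inequality.

**Lemma 4** *Let $(x,y)\in P_t$, $x_v>0$ and $A\subseteq N\setminus\{v\}$. If $y_{iv}\ge2x_v/t$ for all $i\in A$, then*
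$$\sum_{i\in A}\sum_{j\in A}y_{ij}\ \ge\ \frac4{9x_v}\Big(\sum_{i\in A}y_{iv}\Big)^2.$$

**Proof.** Let $d=\sum_{i\in A}y_{iv}/x_v\le|A|$. If $d<2$, the diagonal entries alone sum to at least $dx_v\ge d^2x_v/2$.

Otherwise, put $k=\lceil2|A|/d\rceil$ and $\theta=k/|A|$. Then $k\le\min\{|A|,t\}$ and $2\le\theta d\le3$. Averaging (4) over the $k$-element subsets of $A$ gives
$$\theta^2\sum_{\{i,j\}\subseteq A}y_{ij}\ \ge\ (\theta d-1)x_v\ \ge\ \tfrac29(\theta d)^2x_v.$$
Each pair appears twice in the double sum. □

Next we treat unit profits and two cardinality bounds.

**Lemma 5** *Let $U,V\subseteq N$, not necessarily disjoint, and let $F\subseteq U\times V$ be a set of ordered pairs of distinct items. Let $n\ge a\ge b\ge1$ be integers. Let $M$ be the largest number of pairs of $F$ in $U'\times V'$, over all $U'\subseteq U$ and $V'\subseteq V$ with $|U'|\le a$ and $|V'|\le b$. Suppose that $(x,y)\in P_t$ satisfies*
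$$\sum_{u\in U}x_u\le4a,\qquad\sum_{v\in V}x_v\le4b,\qquad\sum_{u\in U}y_{uj}\le4a\,x_j\quad(j\in N).$$
*Then $Y:=\sum_{(u,v)\in F}y_{uv}\le M\big(12\sqrt{n/t}+17n^{1/3}\big)$.*

**Proof.** A bilinear function on a product of polytopes is maximised at a pair of vertices. Hence
$$\sum_{(u,v)\in F}\alpha_u\beta_v\le M \tag{7}$$
for all $\alpha\in[0,1]^U$ and $\beta\in[0,1]^V$ whose entries sum to at most $a$ and $b$, respectively. Write $U_v=\{u:(u,v)\in F\}$ and $V_u=\{v:(u,v)\in F\}$. Applying (7) with $(\alpha_u,\beta_v)=(a/n,x_v/4)$, and then with $(\alpha_u,\beta_v)=(x_u/4,b/n)$, gives
$$Y\le\sum_{v\in V}x_v|U_v|\le\frac{4Mn}b,\qquad\sum_{u\in U}x_u|V_u|\le\frac{4Mn}b. \tag{8}$$
For each $v\in V$ with $x_v>0$, apply (7) with $\alpha_u=y_{uv}/(4x_v)$ and with $\beta$ the indicator of $v$. This gives $\sum_{u\in U_v}y_{uv}\le4Mx_v$, and so
$$Y\le16bM. \tag{9}$$

Suppose that $M<a$. Then the $b$ largest of the numbers $|U_v|$ sum to at most $M$, since otherwise we could select $M+1$ pairs using at most $a$ items of $U$ and $b$ items of $V$. Thus $Y\le\sum_vx_v|U_v|\le4M$. From now on, assume that $M\ge a$.

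Call $(u,v)\in F$ *heavy* if $x_v>0$ and $y_{uv}\ge2x_v/t$. By (8) and (9), the other pairs contribute at most
$$\min\{8Mn/(bt),\,16bM\}\le12M\sqrt{n/t}.$$
Let $H$ be the contribution of the heavy pairs, and put
$$Z=\sum_{v\in V}\ \sum_{u,u'\in U_v}y_{uu'}.$$
Apply Lemma 4 to the heavy pairs at each $v$, and then use the Cauchy–Schwarz inequality and $\sum_vx_v\le4b$. This gives $Z\ge H^2/(9b)$.

For each $u\in U$ with $x_u>0$, apply (7) with $\alpha_{u'}=y_{uu'}/(4x_u)$, and with $\beta$ equal to $1/(1+|V_u|/b)$ on $V_u$ and to 0 elsewhere. We obtain
$$\sum_{v\in V_u}\sum_{u'\in U_v}y_{uu'}\le4Mx_u\big(1+|V_u|/b\big).$$
Summing over $u$, and using (8) and $a\le M$, gives $Z\le16M^2(1+n/b^2)$. Therefore $H\le12M\sqrt{b+n/b}$.

If $n^{1/3}\le b\le n^{2/3}$, this is at most $17Mn^{1/3}$. For smaller $b$ we use (9), and for larger $b$ we use (8). □

**Proof of the upper bound in Theorem 4.** Let $(x,y)\in P_t$. The first-level RLT inequalities give $\sum_jw_jy_{ij}\le cx_i$, so $x_i=0$ if $w_i>c$. Weakening $x_ix_j(c-w^Tx)\ge0$ with the under-estimator 0 shows that $y_{ij}=0$ if $w_i+w_j>c$.

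Recall that a fractional solution of a linear knapsack problem, supported on items that fit individually, is worth at most twice the integer optimum. So the linear profits contribute at most $2\,\mathrm{OPT}$. Applying the same fact to the vector $(y_{ij}/x_i)_{j\ne i}$, with capacity $c-w_i$, gives $\sum_{j\ne i}q_{ij}y_{ij}\le2x_i\,\mathrm{OPT}$. The items with $w_i>c/2$ have $\sum x_i\le2$, so the pairs that contain one of them contribute at most $4\,\mathrm{OPT}$. The pairs with $q_{ij}\le\mathrm{OPT}/n^2$ contribute at most $\mathrm{OPT}$. Each remaining pair fits in the knapsack, and so has $\mathrm{OPT}/n^2<q_{ij}\le\mathrm{OPT}$.

Give each item with $w_i\le c/2$ a *class*, namely the largest power of two $a$ such that $a\le n$ and $aw_i\le c/2$. Either $2a>n$, or every item of class $a$ has $w_i>c/(4a)$. In both cases, the set $U$ of items of class $a$ satisfies $\sum_{u\in U}x_u\le4a$ and $\sum_{u\in U}y_{uj}\le4ax_j$ for all $j$.

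Split the remaining pairs into $O((\ln n)^3)$ groups, according to the classes $a\ge b$ of their items and the dyadic range $(q,2q]$ of their profit. In each group, orient every pair from class $a$ to class $b$ (arbitrarily if $a=b$), and apply Lemma 5. Any $a$ items of class $a$ and $b$ items of class $b$ fit in the knapsack together, so $qM\le\mathrm{OPT}$. The group therefore contributes at most $2\,\mathrm{OPT}\,(12\sqrt{n/t}+17n^{1/3})$. □

**Remark:** Besides the first-level inequalities and the equations $y_{ij}=0$ for pairs that do not fit, the proof uses only (4). Up to polylogarithmic factors, this one family accounts for the whole worst-case strength of the closures. Also, if the matrix $(y_{ij})$ is positive semidefinite, then the conclusion of Lemma 4 holds for every $A$. Adding this constraint to $P_1$ therefore gives a gap of $O(n^{1/3}(\ln n)^3)$ at once.

### 5.2 The lower bound

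Let $n$ be large and let $c$ be an integer with $4\le c\le\sqrt n$. Consider a random graph on $N$ with edge probability $1/c$. By Chernoff's bound, with probability tending to 1, all degrees lie between $n/(2c)$ and $2n/c$. A given set of $c$ vertices spans at least $m=\lceil2c\ln n\rceil$ edges with probability at most $(ec/(2m))^m\le n^{-2c}$. So there is a graph $G$ that has these degrees, and in which no $c$ vertices span more than $2c\ln n$ edges.

Take unit weights, capacity $c$, profit 1 on the edges of $G$, and no other profits. Put
$$\xi=\frac c{8n},\qquad\kappa=\frac c2,\qquad p=\kappa\xi=\frac{c^2}{16n}.$$
A point with $y_{ij}=p\xi$ on every edge has value at least $c^2/512$, whereas $\mathrm{OPT}\le2c\ln n$. Any relaxation containing such a point thus has a gap of at least $c/(1024\ln n)$.

**Lemma 6** *If $1\le k\le8n/c^2$, then $R_k$ contains such a point.*

**Proof.** Let $\Lambda(1)=1$, $\Lambda(x_i)=\xi$, and $\Lambda(x_ix_j)=p\xi$ on edges, with $\Lambda=0$ on all other monomials. Note that $kp\le1/2$ and $(k+1)\xi\le1/2$.

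Let $J$ be a term of degree at most $k+1$ with $j$ uncomplemented variables. Then $\Lambda(J)\ge1/2$ if $j=0$, $\Lambda(J)\ge\xi/2$ if $j=1$, $\Lambda(J)\ge0$ if $j=2$, and $\Lambda(J)=0$ if $j>2$. If $J$ has degree at most $k$, then
$$\Lambda\Big(J\cdot\big(c-\sum_ix_i\big)\Big)=(c-j)\Lambda(J)-\sum_{i\text{ not in }J}\Lambda(Jx_i).$$
The last sum is at most $n\xi=c/8$ if $j=0$, at most $(2n/c)p\xi=c\xi/8$ if $j=1$, and zero if $j\ge2$. So the whole expression is non-negative. □

The point just constructed violates (4) for large sets $A$. To survive all rounds, we must give some weight to the non-edges.

**Lemma 7** *If $c^3\le n/r$, then $P^r_\infty$ contains such a point.*

**Proof.** We have $\xi\le p\le\kappa^2\xi\le1/(32r)$. Put $\kappa_{ij}=\kappa$ on edges and $\kappa_{ij}=1$ on non-edges. For $u\in[0,\xi]^n$, define
$$L_u(1)=1,\qquad L_u(x_i)=u_i,\qquad L_u(x_ix_j)=\kappa_{ij}u_iu_j.$$
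Let $\mathcal F$ consist of the non-negative multiples of the $L_u$, together with the cone over the integer hull. The required point is $L_u$ with $u=(\xi,\ldots,\xi)$, so it suffices to check the hypothesis of Lemma 2(b).

Call a functional $D$ *thin* if $0\le rD(x_ix_j)\le D(x_i)$ and $(r+1)D(x_i)\le D(1)$ for all $i\ne j$. Extending a thin functional by zero on the monomials of degree above 2 gives an $(r+1)$-local functional. Each $L_u$ is thin.

A non-negative combination of feasible 0-1 points has the obvious successors, obtained by discarding the points at which the literal is false. It remains to find successors $L'$ of $L_u$ for which $D=L_u-L'$ is thin on the variables other than $x_s$.

*The literal $x_s$.* Put $\pi_i=\kappa_{is}u_i\le p$ for $i\ne s$. These numbers sum to at most $n\xi+(2n/c)p=c/4$. By merging groups greedily, we can partition $N\setminus\{s\}$ into groups of total $\pi$-value at most 1, of which at most one has total at most $1/2$. There are then at most $c/2+1\le c-1$ groups.

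Choose $s$ and, independently in each group, at most one further item, taking item $i$ with probability $\pi_i$. The chosen set is feasible, and it contains both $i$ and $j$ with probability at most $\pi_i\pi_j$. Let $L'$ be $u_s$ times the expectation under this distribution. It agrees with $f\mapsto L_u(x_sf)$ on affine functions. Since $u_s\pi_i\pi_j\le\kappa^2\xi u_iu_j\le u_iu_j$, we have
$$D(1)\ge\tfrac12,\qquad\tfrac12u_i\le D(x_i)\le u_i,\qquad0\le D(x_ix_j)\le pu_i.$$
So $D$ is thin.

*The literal $\bar x_s$.* Put $u'_s=0$ and $u'_i=u_i(1-\kappa_{is}u_s)/(1-u_s)$ for $i\ne s$. Since $\kappa_{is}\ge1$, we have $0\le u'\le u$. Let $L'=(1-u_s)L_{u'}$. It agrees with $f\mapsto L_u(\bar x_sf)$ on affine functions. We have $D(1)=u_s$, $D(x_i)=\kappa_{is}u_iu_s\le pu_s$, and
$$D(x_ix_j)=\kappa_{ij}u_iu_j\left(1-\frac{(1-\kappa_{is}u_s)(1-\kappa_{js}u_s)}{1-u_s}\right).$$
The expression in large brackets lies between 0 and $2\kappa u_s$. Hence $0\le D(x_ix_j)\le2\kappa^2\xi\,D(x_i)$, and $D$ is thin.

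Finally, every member of $\mathcal F$ is 2-local and is non-negative on $c-\sum_ix_i$. As its successors are also members, it is non-negative on $\ell\cdot(c-\sum_ix_i)$ for every literal $\ell$. Thus $\mathcal F\subseteq\operatorname{cone}(R_1)$. □

**Proof of the lower bound in Theorem 4.** For the first term, take $c=\lfloor(n/(rt))^{1/2}\rfloor$, and use Lemma 6 with $k=rt+1$, together with Lemma 2(a). For the second, take $c=\lfloor(n/r)^{1/3}\rfloor$ and use Lemma 7. If $c<4$ or $n$ is bounded, the claim follows from $\Gamma_r(n,t)\ge1$ for a suitable $K_1$. □

Lemma 6 also shows that the level-$k$ RLT relaxation itself has a worst-case gap of $\Omega(\sqrt{n/k}/\ln n)$. For $t\le n^{1/3}$, therefore, the polytopes $P_t$ and $R_{t+1}$ have the same worst-case gap, up to polylogarithmic factors.

## 6 Concluding Remarks

Iterating the weakening procedure leads to a relaxation that is exact for linear objectives, but not for quadratic ones. On unconstrained problems it is, up to any fixed noise rate, no stronger than an RLT relaxation of level $O(r)$. On the QKP it lowers the exponent of the worst-case gap from $1/2$ to $1/3$, and no further.

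Three questions remain open. First, the framework of [10] also allows constraints to be multiplied together. Our lower bounds do not cover products of two previously generated cuts, and we do not know whether these suffice to reach the integer hull. Second, Theorem 2 is sharp in the noise rate, but we have not shown that the $O(1/t)$ error in Corollary 1 is sharp for objective values. Third, one can ask for the limit when the cuts are allowed to have a fixed degree larger than two.

## References

[1] Y.H. Au & L. Tunçel (2016) A comprehensive analysis of polyhedral lift-and-project methods. *SIAM J. Discr. Math.*, 30, 411–451.

[2] E. Balas, S. Ceria & G. Cornuéjols (1993) A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Math. Program.*, 58, 295–324.

[3] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige & A. Vijayaraghavan (2010) Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *Proc. STOC 2010*. arXiv:1001.2891.

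[4] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan & Y. Zhou (2012) Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. *Proc. SODA 2012*. arXiv:1110.1360.

[5] G. Birkhoff (1957) Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 219–227.

[6] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen & T. Pitassi (2006) Rank bounds and integrality gaps for cutting planes procedures. *Theory Comput.*, 2, 65–90.

[7] S.O. Chan, J.R. Lee, P. Raghavendra & D. Steurer (2016) Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63(4). arXiv:1309.0563.

[8] M. Charikar, K. Makarychev & Y. Makarychev (2009) Integrality gaps for Sherali–Adams relaxations. *Proc. STOC 2009*, 283–292.

[9] V. Chvátal (1973) Edmonds polytopes and a hierarchy of combinatorial problems. *Discr. Math.*, 4, 305–337.

[10] F. Djeumou Fomeni, K. Kaparis & A.N. Letchford (2015) Cutting planes for RLT relaxations of mixed 0-1 polynomial programs. *Math. Program.*, 151, 639–658. (We follow the preprint of December 2013.)

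[11] U. Feige, G. Kortsarz & D. Peleg (2001) The dense $k$-subgraph problem. *Algorithmica*, 29, 410–421.

[12] U. Feige & M. Seltser (1997) On the densest $k$-subgraph problem. Technical report, Weizmann Institute of Science.

[13] M. Laurent (2001) Tighter linear and semidefinite relaxations for max-cut based on the Lovász–Schrijver lift-and-project procedure. *SIAM J. Optim.*, 12, 345–375.

[14] L. Lovász & A. Schrijver (1991) Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1, 166–190.

[15] M.W. Padberg (1989) The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Program.*, 45, 139–172.

[16] H.D. Sherali & W.P. Adams (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discr. Math.*, 3, 411–430.

[17] R. Taylor (2016) Approximation of the quadratic knapsack problem. *Oper. Res. Lett.*, 44, 495–497.
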